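# A short proof of the Kočvara–Outrata theorem on generalized Jacobians for implicit complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an implicit complementarity problem with continuously differentiable data which has exactly one solution for each value of a parameter. Kočvara and Outrata showed that a splitting of the degenerate indices yields an element of the generalized Jacobian of the solution map, provided that the associated matrix is nonsingular and certain strict inequalities hold in one direction. We prove this theorem by a single application of the classical implicit function theorem. The proof uses neither strong regularity nor any continuity or differentiability of the solution map, beyond the one directional derivative that occurs in the hypothesis.

**AMS subject classification.** 90C33, 90C31, 49J52

**Key Words.** Implicit complementarity problems, solution map, generalized Jacobian, implicit function theorem.

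## Introduction

To apply a bundle method to an optimization problem constrained by an implicit complementarity problem (ICP), one wants an element of the generalized Jacobian of the solution map $S$. The main theorem of Kočvara and Outrata [7, Thm. 2.1] provides one. Their argument has two stages. First, $S$ is shown to be locally Lipschitz and directionally differentiable by means of Robinson's strong regularity [11] and a theorem of Kyparisis [8]. Then the nonsmooth equation of the ICP is differentiated directionally, the index sets and the nonsingularity of a Jacobian are followed along a ray, and the implicit function theorem is applied at each point of that ray.

The monograph [9] develops the approach through strong regularity further. Another route, going back to Kojima [6], represents the solution map as a continuous selection of finitely many smooth branches and then identifies the essentially active ones; see [10, 12, 4]. Lexicographic derivatives [13] rest on an implicit function theorem for such piecewise smooth maps. Related recent work describes the limiting Jacobians for a variational inequality of the second kind [1], or replaces subgradients by pseudosubgradients [5].

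These approaches begin with a regularity theory for $S$. The point of this note is that the theorem of [7] needs none. We construct only the one branch named in the statement. Wherever that branch satisfies the remaining inequalities strictly, it solves the ICP, and so it equals $S$ by uniqueness. The set of such parameters is open, and the hypothesis of the theorem places an initial segment of the ray in it. The ray is taken from [7], and smooth branches are a standard device. Our contribution is the observation that one branch and uniqueness replace all the other steps.

Section 1 states the problem. It also checks, by a contraction argument, that the monotonicity assumptions of [7] give a single-valued and locally Lipschitz $S$. This check only shows that our setting contains that of [7]. Section 2 contains the theorem and its proof, which does not depend on that check.

## 1 Problem formulation and preliminaries

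We write $x^i$ for the $i$-th component of a vector $x$. Inequalities and minima of vectors are understood componentwise. The symbols $\nabla$, $\nabla_1$, $\nabla_2$ denote the Jacobian matrix and the two partial Jacobian matrices, so the gradient of a scalar function is a row. The graph of $S$ is $\operatorname{gph}S$, and $S'(x_0;h)=\lim_{t\downarrow0}t^{-1}(S(x_0+th)-S(x_0))$ when this limit exists.

**Definition 1.1** *For a map $S$ defined near $x_0$, let $\partial_BS(x_0)$ be the set of all limits of sequences $\nabla S(x_k)$, where $x_k\to x_0$ and $S$ is differentiable at each $x_k$. Put $\partial S(x_0)=\operatorname{conv}\partial_BS(x_0)$.*

For locally Lipschitz $S$, the set $\partial S(x_0)$ is Clarke's generalized Jacobian [2].

We use the implicit function theorem in its usual form. Let $\Phi$ be an $\mathbb R^m$-valued $C^1$ map near $(x_0,y_0)\in\mathbb R^n\times\mathbb R^m$, with $\Phi(x_0,y_0)=0$ and $\nabla_2\Phi(x_0,y_0)$ nonsingular. Then there are open neighbourhoods $X$ of $x_0$ and $Y$ of $y_0$ such that the zeros of $\Phi$ in $X\times Y$ form the graph of a $C^1$ map $\sigma:X\to Y$. Moreover, $\nabla\sigma(x_0)=-\nabla_2\Phi(x_0,y_0)^{-1}\nabla_1\Phi(x_0,y_0)$.

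Let $\mathcal A\subset\mathbb R^n$ be open, let $F,G:\mathcal A\times\mathbb R^m\to\mathbb R^m$ be $C^1$, and put $E(x,y)=y-G(x,y)$. Given $x\in\mathcal A$, the ICP asks for $y$ with

$$F(x,y)\ge0,\qquad E(x,y)\ge0,\qquad\langle F(x,y),E(x,y)\rangle=0.\tag{1.1}$$

Equivalently, $\min\{F(x,y),E(x,y)\}=0$. Our only standing assumption is the following.

**(U)** For each $x\in\mathcal A$, problem (1.1) has exactly one solution, denoted by $S(x)$.

In [7], property (U) is derived from two conditions.

**(M1)** For each $x\in\mathcal A$, the map $F(x,\cdot)$ is strongly monotone and Lipschitz on $\mathbb R^m$, with constants $c,\ell>0$ that may depend on $x$.

**(M2)** The matrix $\nabla_2G(x,y)\,\nabla_2F(x,y)^{-1}$ is negative semidefinite (not necessarily symmetric) whenever $F(x,y)\ge0$.

**Remark.** The matrix in (M2) is the Jacobian of $G(x,\cdot)\circ F(x,\cdot)^{-1}$. In [7, (1.3), (1.6)] this derivative is written as $(\nabla_2F^{-1})^{\mathrm T}\nabla_2G$, and (M2) is the condition actually used there. With Jacobian matrices, the printed product would not ensure uniqueness. For $y=(u,v)$, $F=(u+v,\,v)$ and $G=(v-2,\,v-u-1)$ it is skew-symmetric, yet both $(0,0)$ and $(-1,1)$ solve (1.1). Section 2 is unaffected by this point, since it assumes only (U).

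**Proposition 1.1** *Under (M1) and (M2), assumption (U) holds and $S$ is locally Lipschitz.*

**Proof.** We use the substitution $z=F(x,y)$ from [7] and the classical projection argument (cf. [3]). The map $y\mapsto y-c\ell^{-2}(F(x,y)-z)$ is a contraction, so $F(x,y)=z$ has a unique solution $y=\eta(x,z)$. Since $\nabla_2F$ is positive definite, $\eta$ is $C^1$ by the implicit function theorem. With $\Psi(x,z)=E(x,\eta(x,z))$, problem (1.1) becomes

$$z\ge0,\qquad\Psi(x,z)\ge0,\qquad\langle z,\Psi(x,z)\rangle=0.\tag{1.2}$$

For $z\ge0$, $v\in\mathbb R^m$ and $w=\nabla_2F\,v$, with the derivatives of $F,G,E$ taken at $(x,\eta(x,z))$, conditions (M1) and (M2) give

$$\langle\nabla_2\Psi\,w,w\rangle=\langle\nabla_2E\,v,\nabla_2F\,v\rangle\ge c\|v\|^2\ge c\ell^{-2}\|w\|^2.\tag{1.3}$$

Hence $\Psi(x,\cdot)$ is strongly monotone on $\mathbb R^m_+$. Two solutions $z,z'$ of (1.2) satisfy $\langle z-z',\Psi(x,z)-\Psi(x,z')\rangle\le0$, so they coincide.

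Fix $x_0\in\mathcal A$. By strong monotonicity at $x_0$ and compactness, there are $R>0$ and a closed ball $B\subset\mathcal A$ centred at $x_0$ such that

$$\langle\Psi(x,z),z\rangle>0\quad\text{for }x\in B,\ z\ge0,\ \|z\|=R.$$

Let $K=\{z\ge0:\|z\|\le R\}$. By (1.3) and compactness, there are $0<\mu<\lambda$ with $\langle\nabla_2\Psi\,w,w\rangle\ge\mu\|w\|^2$ and $\|\nabla\Psi\|\le\lambda$ on the convex set $B\times K$. For $x\in B$, the map

$$z\mapsto\operatorname{Proj}_K\bigl(z-\mu\lambda^{-2}\Psi(x,z)\bigr),$$

where $\operatorname{Proj}_K$ is the metric projection, is thus a contraction of $K$ with constant $q=(1-\mu^2/\lambda^2)^{1/2}$. Its fixed point $z(x)$ satisfies $(1-q)\|z(x)-z(x')\|\le(\mu/\lambda)\|x-x'\|$ for $x,x'\in B$.

At $z=z(x)$ we have $\langle\Psi(x,z),w-z\rangle\ge0$ for all $w\in K$. Taking $w=0$ gives $\langle\Psi(x,z),z\rangle\le0$, whence $\|z\|<R$. Increasing one coordinate of $z$ slightly then gives $\Psi(x,z)\ge0$. So $z(x)$ solves (1.2), and $S(x)=\eta(x,z(x))$ is Lipschitz on $B$. □

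## 2 Generalized Jacobians of $S$

Assume (U), fix $x_0\in\mathcal A$ and put $y_0=S(x_0)$. Let $I$, $J$ and $L$ be the sets of indices $i$ for which, at $(x_0,y_0)$,

$$0=F^i<E^i,\qquad F^i>E^i=0,\qquad F^i=E^i=0,$$

respectively. Given a partition $L=L_1\cup L_2$, define $C^1$ maps $\Phi$ and $\Gamma$ by

$$(\Phi^i,\Gamma^i)=\begin{cases}(F^i,E^i)&\text{for }i\in I\cup L_2,\\(E^i,F^i)&\text{for }i\in J\cup L_1.\end{cases}$$

The ICP then reads $\min\{\Phi,\Gamma\}=0$. At $(x_0,y_0)$ we have $\Phi=0$, while $\Gamma^i>0$ for $i\notin L$ and $\Gamma^i=0$ for $i\in L$. The matrices

$$P=\nabla_2\Phi(x_0,y_0),\qquad T=\nabla_1\Phi(x_0,y_0)$$

are the matrices $P(x_0)$ and $T(x_0)$ of [7, (2.3), (2.5)].

**Theorem 2.1** *Assume (U) and let $P$ be nonsingular. Suppose that for some $h\in\mathbb R^n$ the derivative $d=S'(x_0;h)$ exists and satisfies*

$$\begin{aligned}\nabla_1F^i(x_0,y_0)\,h+\nabla_2F^i(x_0,y_0)\,d&>0\quad\text{for }i\in L_1,\\-\nabla_1G^i(x_0,y_0)\,h+d^i-\nabla_2G^i(x_0,y_0)\,d&>0\quad\text{for }i\in L_2.\end{aligned}\tag{2.1}$$

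*Then*

$$\Xi:=-P^{-1}T\in\partial_BS(x_0)\subset\partial S(x_0).$$

**Proof.** Apply the implicit function theorem to $\Phi$ at $(x_0,y_0)$. It gives a $C^1$ map $\sigma:X\to Y$, with $X\subset\mathcal A$ and $\nabla\sigma(x_0)=\Xi$, whose graph is the zero set of $\Phi$ in $X\times Y$. On the open set

$$\mathcal O=\{(x,y)\in X\times Y:\Gamma(x,y)>0\},$$

the equation $\min\{\Phi,\Gamma\}=0$ is equivalent to $\Phi=0$. By (U), this means that

$$\operatorname{gph}S\cap\mathcal O=\operatorname{gph}\sigma\cap\mathcal O.\tag{2.2}$$

In particular, $S=\sigma$ on the set $\mathcal U=\{x\in X:(x,\sigma(x))\in\mathcal O\}$, which is open because $\sigma$ is continuous.

Put $x_t=x_0+th$. Since $S(x_t)=y_0+td+o(t)$ as $t\downarrow0$,

$$\Gamma^i(x_t,S(x_t))=\Gamma^i(x_0,y_0)+t\bigl(\nabla_1\Gamma^i(x_0,y_0)h+\nabla_2\Gamma^i(x_0,y_0)d\bigr)+o(t).\tag{2.3}$$

For $i\notin L$ the constant term is positive. For $i\in L$ it is zero, and the coefficient of $t$ is positive by (2.1). Hence, for small $t>0$, we have $(x_t,S(x_t))\in\mathcal O$, and so $x_t\in\mathcal U$ by (2.2). Therefore $S$ is differentiable at $x_t$, and $\nabla S(x_t)=\nabla\sigma(x_t)\to\Xi$ as $t\downarrow0$. □

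**Remark.** This contains [7, Thm. 2.1] in full. The inequalities (2.1) are those of [7, (2.2)]. There $L_1$ and $L_2$ are not explicitly required to be disjoint, but they must be. For a common index $i$, the expansion (2.3), written for $F^i$ and for $E^i$, would make both positive at $(x_t,S(x_t))$, contradicting (1.1).

**Remark.** Under (M1) and (M2), the nonsingularity of $P$ is automatic. If $Pv=0$, then for each $i$ one of the numbers $\nabla_2F^i(x_0,y_0)v$ and $\nabla_2E^i(x_0,y_0)v$ vanishes. Thus $\langle\nabla_2E\,v,\nabla_2F\,v\rangle=0$, and $v=0$ by (1.3).

The identity (2.2) also removes $S'(x_0;h)$ from the hypothesis. Tests by linear inequalities are familiar in this area (cf. [9, 4]); here such a test follows at once.

**Corollary 2.1** *Assume (U) and let $P$ be nonsingular. For $h\in\mathbb R^n$, the derivative $S'(x_0;h)$ exists and satisfies (2.1) if and only if*

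$$\bigl(\nabla_1\Gamma^i(x_0,y_0)+\nabla_2\Gamma^i(x_0,y_0)\,\Xi\bigr)h>0\quad\text{for all }i\in L.\tag{2.4}$$

*In that case $S'(x_0;h)=\Xi h$.*

**Proof.** Under (2.1) we have seen that $x_t\in\mathcal U$ for small $t>0$. Under (2.4) the same follows from the expansion (2.3) with $\sigma$ in place of $S$ and $\Xi h$ in place of $d$. In either case $S(x_t)=\sigma(x_t)$ for small $t>0$, so $S'(x_0;h)=\Xi h$. For $d=\Xi h$, conditions (2.1) and (2.4) coincide. □

**Example.** Let $n=m=1$, $\mathcal A=(-1,1)$, $G=0$ and $F(x,y)=y^3-x$. Then (U) holds with $S(x)=\sqrt[3]{\max\{x,0\}}$. This map is not Lipschitz near $x_0=0$ and has no finite right derivative there. Nevertheless, Theorem 2.1 applies with $L_1=\{1\}$, $h=-1$, $d=0$, $P=1$ and $T=0$, and gives $0\in\partial_BS(0)$. So the theorem covers problems for which strong regularity fails and $S$ is not piecewise smooth.

## Conclusion

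The theorem of Kočvara and Outrata comes down to the identity (2.2): where the inequalities $\Gamma>0$ hold, the solution map and one smooth branch have the same graph near $(x_0,y_0)$. Monotonicity serves only to secure uniqueness, the nonsingularity of $P$, and the Lipschitz property under which $\partial S$ is Clarke's generalized Jacobian. For a given splitting, the directional hypothesis is the solvability of the linear system (2.4). It is a sufficient condition only, and we do not claim that some splitting always satisfies it.
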